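\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}
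\DeclareMathOperator{\Med}{Med}

\title{Learning a Single Neuron Robustly\\ to Distributional Shifts of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a single neuron to arbitrarily labeled data when an adversary may replace the reference distribution $p_0$ by any distribution $p$ at the price $\nu D_f(p,p_0)$. Let $\vw^*$ minimize the resulting risk, and let $\OPT$ be its square loss on its worst-case distribution $p^*$. Li, Karmalkar, Diakonikolas and Diakonikolas (2024) recover $\vw^*$ to squared distance $O(\OPT)+\eps$ from $\tilde O(d/\eps^2)$ samples, provided that $D_f$ is the $\chi^2$-divergence, the activation is convex, and $\nu$ is large enough to keep $p^*$ close to $p_0$. We obtain this guarantee for every $\nu>0$ and every $f$-divergence, without convexity, and under only a margin condition and a second moment bound on $p^*$. The algorithm runs in near-linear time, and its sample size does not depend on $\eps$. For the $\chi^2$-divergence it uses $O(d(1+\OPT/\nu))$ samples, which we prove is optimal. For the KL divergence it uses $d\,e^{O(1+\OPT/\nu)}$ samples, and the exponential dependence is necessary. On bounded data, a second stage also brings the excess risk down to $O(\OPT)+\eps$. For $\chi^2$, this is a constant-factor approximation of the optimal risk for every $\nu>0$.
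\end{abstract}

\section{Introduction}

A single neuron is a function $\vx\mapsto\sigma(\vw\cdot\vx)$ on $\R^d$, where $\sigma$ is a known activation such as the ReLU. Fitting one in square loss is among the most basic nonconvex learning tasks. It is tractable when the labels are generated by a neuron, possibly with zero-mean noise \cite{KKSK11}. With arbitrary labels there are two barriers, both under cryptographic assumptions. Reaching the optimal loss up to an additive $\eps$ is hard even for Gaussian covariates \cite{DKR23}, and reaching it up to a constant factor is hard if the covariate distribution is unrestricted \cite{DKMR22}. The natural target is therefore a constant-factor approximation under mild conditions on the covariates, and several algorithms achieve it \cite{DGKKS20,DKTZ22,WZDD23}.

These algorithms are evaluated on the distribution they were trained on. Distributionally robust optimization (DRO) lets an adversary choose the test distribution, at a price of $\nu$ times its divergence from the training distribution. Li, Karmalkar, Diakonikolas and Diakonikolas \cite{LKDD24} gave the first efficient constant-factor learner for a neuron in this model. Their theorem concerns the $\chi^2$-divergence and needs a lower bound on $\nu$. As they show, this bound forces the worst-case distribution to lie within a small constant $\chi^2$-divergence of the training distribution, and to keep at least half the weight of every example. It thus excludes a principal use of DRO, in which the adversary concentrates on a rare subpopulation. Later work \cite{CLKD26} removes the lower bound on $\nu$ in a different model, where the adversary only mixes finitely many known groups and each group is assumed to be well behaved. This leaves the following question.
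\begin{center}
\emph{Can a neuron be learned efficiently when the worst-case distribution is far from\\ the training distribution, and how many samples does it take?}
\end{center}
We answer the first part affirmatively for every $f$-divergence, and settle the second up to a constant factor for the $\chi^2$-divergence. The result includes the extensions to the KL divergence and to nonconvex activations that were left open in \cite{LKDD24}. Appendix~\ref{app:related} gives more background and the origins of the tools we use.

\subsection{Problem Setup}

We work with the activation class of \cite{DKTZ22}. Unlike \cite{LKDD24,CLKD26}, we do not add convexity to it.

\begin{definition}[Unbounded Activation]
For $0<\alpha\le\beta$, a non-decreasing $\sigma:\R\to\R$ is $(\alpha,\beta)$-unbounded if it is $\beta$-Lipschitz, $\sigma(0)=0$, and $\sigma(t)-\sigma(t')\ge\alpha(t-t')$ whenever $t\ge t'\ge0$.
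\end{definition}

Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. For $p\ll p_0$, put $D_f(p,p_0)=\E_{p_0}f(\mathrm{d}p/\mathrm{d}p_0)$. Our running examples are $\chi^2$, with $f(q)=(q-1)^2$; KL, with $f(q)=q\log q-q+1$; and the conditional value at risk (CVaR) at level $\xi\in(0,1)$, with $f=0$ on $[0,1/\xi]$ and $f=\infty$ elsewhere.

\begin{definition}[Loss, Risk, and $\OPT$]\label{def:risk}
Fix a distribution $p_0$ on $\R^d\times\R$ and $\nu,W>0$. Let $\cB(W)=\{\vw:\|\vw\|_2\le W\}$ and $\ell(\vw)=\ell(\vw;\vx,y)=(\sigma(\vw\cdot\vx)-y)^2$. The risk of $\vw$ is
\[
R(\vw)=\sup\big\{\E_p\,\ell(\vw)-\nu D_f(p,p_0)\;:\;p\ll p_0,\ D_f(p,p_0)<\infty\big\}.
\]
Let $\vw^*$ minimize $R$ over $\cB(W)$, let the \emph{target distribution} $p^*$ attain the supremum at $\vw^*$, and let $\OPT=\E_{p^*}\ell(\vw^*)$.
\end{definition}

As in \cite{LKDD24}, it is part of the setup that $\vw^*$ and $p^*$ exist and that $\OPT$ is finite. If there are several such pairs, we may use any one that satisfies our assumptions.

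\begin{problem}[\cite{LKDD24}, for general $f$]\label{prob:main}
Given $\eps,\delta\in(0,1)$ and i.i.d.\ samples from $p_0$, find $\hat\vw\in\cB(W)$ such that $\|\hat\vw-\vw^*\|_2^2\le C\,\OPT+\eps$ with probability at least $1-\delta$, where $C$ is a constant.
\end{problem}

\subsection{Main Result}

\begin{theorem}[Main Theorem --- Informal]\label{thm:informal}
Let $\sigma$ be any unbounded activation, $D_f$ any $f$-divergence, and $\nu>0$ arbitrary. Suppose that $p^*$ satisfies a margin condition and has bounded second moments (Assumptions~\ref{as:margin} and~\ref{as:moment}). Then Problem~\ref{prob:main} can be solved in near-linear time from $O(dH^*\log(2/\delta))$ samples, with $C$ independent of $f$, $\nu$, $d$ and $W$. Here
\[
H^*=O(1+\OPT/\nu)\ \text{ for }\chi^2,\qquad H^*=e^{O(\OPT/\nu)}\ \text{ for KL},\qquad H^*\le1/\xi\ \text{ for CVaR}.
\]
For constant $\delta$, the sample size is optimal up to a constant factor for $\chi^2$, and up to the constant in the exponent for KL. If the data are bounded, a second stage achieves excess risk $O(\OPT)+\eps$ for all three divergences and every $\nu>0$.
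\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}, and Table~\ref{tab:compare} compares them with \cite{LKDD24}. Under the hypotheses of that paper, its bounds on distance, loss and risk all follow, up to constant factors, from $O(d\log(2/\delta))$ samples. The result is also an improvement when there is no shift. In that case, for $W=O(1)$, the learner of \cite{WZDD23} needs tails $O(t^{-k})$ with $k>4$ and uses $\tilde O(d\,\eps^{-2/(k-4)})$ samples, or $\tilde O(d\,\mathrm{polylog}(1/\eps))$ samples for subexponential tails. Ours needs two moments and $O(d)$ samples. Appendix~\ref{app:other} extends the result to unknown divergences and to Wasserstein balls.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \cite{LKDD24} & This paper\\
\midrule
Penalty parameter & $\nu\gtrsim(\E_{p^*}\ell(\vw^*)^2+\eps)^{1/2}$ & any $\nu>0$\\
Divergence & $\chi^2$ & any $f$-divergence\\
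Activation & unbounded and convex & unbounded\\
Tails of $p^*$ & subexponential & two moments\\
Reference distribution & bounded & unrestricted\\
Samples ($\chi^2$) & $\tilde O(d(1+\nu^{-2})/\eps^{2})$ & $\Theta(d(1+\OPT/\nu))$\\
Time, in passes over the sample & $\tilde O(d\log(1/\eps)/\min\{\nu,1\})$ & $\tilde O(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Guarantees for Problem~\ref{prob:main}, with $W$ and $\delta$ constant. The middle column also hides polynomial factors in the bound on the covariates.}\label{tab:compare}
\end{table}

\subsection{Technical Overview}

For small $\nu$, the assumptions say nothing directly about most of $p_0$, and we cannot sample from $p^*$. The method of \cite{LKDD24} tracks $p^*$ with dual iterates, and the tracking error can be absorbed only when $\nu$ is large. We never estimate $p^*$. The argument has three parts.

\medskip\noindent\textbf{Monotone Reweighting}\quad
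The density ratio $\mathrm{d}p^*/\mathrm{d}p_0$ increases with the loss of $\vw^*$. Call an example noisy if its residual under $\vw^*$ exceeds a threshold $\tau\gg\sqrt{\OPT}$, and clean otherwise. Then there is a level $h$ such that $p_0\le p^*/h$ on noisy examples and $p_0\ge p^*/h$ on clean ones. So upper bounds for noisy examples and lower bounds for clean examples both transfer from $p^*$ to $p_0$, with the same factor $1/h$.

\medskip\noindent\textbf{A Perceptron with a Dead Zone}\quad
We have no upper bound for the clean examples, so we need an update that none of them can harm. We take a perceptron step only when the current residual exceeds $2\tau$. Since $\sigma$ is monotone, such a step on a clean example always moves toward $\vw^*$. The margin condition supplies enough of these steps, and the second moment bound limits the effect of the noisy ones. We halve $\tau$ and the search radius together. Counting the examples outside the dead zone requires only constant relative accuracy at each scale, so a single sample of size $O(dh)$ serves all scales.

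\medskip\noindent\textbf{Linearization of the Dual Risk}\quad
For small $\nu$, being close to $\vw^*$ does not by itself bound the risk, because the adversary may switch to examples that $p^*$ ignores. The second stage runs stochastic descent on the dual form of the risk, with the scalar dual variable frozen just above its optimal value. An example can then point the wrong way only if its current loss is at most its loss under $\vw^*$. In that case its weight is at most its weight under $p^*$, so the whole error is an expectation under $p^*$.

\section{Preliminaries}

\noindent\textbf{Notation}\quad
We write $\cB(\vz,\rho)$ for the closed ball of radius $\rho$ around $\vz$, $\Pi$ for Euclidean projection, and $t_+=\max\{t,0\}$. Let $\ell^*=\ell(\vw^*)$ and $q^*=\mathrm{d}p^*/\mathrm{d}p_0$. When $\vw$ is clear from context, the two residuals are $r=\sigma(\vw\cdot\vx)-y$ and $r_*=\sigma(\vw^*\cdot\vx)-y$. As $\sigma$ is monotone and Lipschitz,
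\begin{equation}\label{eq:slope}
r-r_*=\beta'\,(\vw-\vw^*)\cdot\vx\qquad\text{for some }\beta'=\beta'(\vw,\vx)\in[0,\beta].
\end{equation}
The parameters $\alpha,\beta$, and $\gamma,\mu,B$ below, are known to the algorithm. The notation $O(\cdot)$ hides polynomial factors in them and their inverses. Arithmetic operations and evaluations of $\sigma$ and of the functions $\phi,\psi$ below have unit cost.

\subsection{Distributional Assumptions}

\begin{assumption}[Margin]\label{as:margin}
There are $\gamma,\mu\in(0,1]$ such that, for every unit vector $\vu$,
$p^*\big(\vw^*\cdot\vx\ge\gamma\|\vw^*\|_2\text{ and }|\vu\cdot\vx|\ge\gamma\big)\ge\mu$.
\end{assumption}

\begin{assumption}[Second Moment]\label{as:moment}
There is $B\ge1$ such that $\E_{p^*}[\vx\vx^\top]\preceq B\bm I$.
\end{assumption}

Both follow from the assumptions of \cite{LKDD24}, which are subexponential tails and $\E_{p^*}[\vx\vx^\top\Ind\{\vw^*\cdot\vx\ge\gamma_0\|\vw^*\|_2\}]\succeq\lambda_0\bm I$. Indeed, the tail bound gives $\E_{p^*}(\vu\cdot\vx)^4\le B_4$ for a constant $B_4$, hence Assumption~\ref{as:moment}. Take $\gamma=\min\{\gamma_0,\sqrt{\lambda_0/2}\}$ and let $P$ be the probability in Assumption~\ref{as:margin}. Cauchy--Schwarz gives $\lambda_0\le\gamma^2+\sqrt{B_4P}$, so $P\ge\lambda_0^2/(4B_4)$.

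The next assumption is in force throughout \cite{LKDD24}. We use it only for the second stage.

\begin{assumption}[Boundedness]\label{as:bounded}
Under $p_0$, almost surely $\|\vx\|_2\le S$ and $|y|\le M$. Consequently $\ell(\vw)\le U:=(M+\beta WS)^2$ for all $\vw\in\cB(W)$.
\end{assumption}

We measure the size of the shift by the smallest multiple of $p_0$ that covers most of $p^*$:
\begin{equation}\label{eq:Hstar}
H^*=\min\big\{h\ge1:\ \E_{p_0}(q^*-h)_+\le\kappa\big\},\qquad\kappa=\mu/8.
\end{equation}
This number is finite by dominated convergence.

\subsection{Auxiliary Facts}

Let $\phi(t)=\sup_{q\ge0}\{tq-\nu f(q)\}$. This function is convex and non-decreasing, with $\phi(0)=0$ and $\phi(t)\ge t$. Let $\psi$ be its right derivative, set to $\infty$ where $\phi=\infty$. Then $\psi$ is non-decreasing, $0\le\psi(t)\le1$ for $t<0$, and $\psi(t)\ge1$ for $t\ge0$. In our examples,
\[
\psi(t)=\big(1+\tfrac{t}{2\nu}\big)_+\ \ (\chi^2),\qquad\psi(t)=e^{t/\nu}\ \ (\text{KL}),\qquad\psi(t)=\Ind\{t\ge0\}/\xi\ \ (\text{CVaR}).
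\]
The following dual description of the risk is classical \cite{BT07,Sha17}. Appendix~\ref{app:prelim} proves the form we need.

\begin{fact}[Duality]\label{fact:dual}
Let $F(\vw,\eta)=\eta+\E_{p_0}\phi(\ell(\vw)-\eta)$. Then $R(\vw)\le F(\vw,\eta)$ for all $\vw$ and $\eta$. There is $\eta^*\ge0$ such that $R(\vw^*)=F(\vw^*,\eta^*)$ and, $p_0$-almost surely,
\begin{equation}\label{eq:sandwich}
\psi(t)\le q^*\le\psi(\ell^*-\eta^*)\qquad\text{for all }t<\ell^*-\eta^*.
\end{equation}
Under Assumption~\ref{as:bounded} one can take $\eta^*\le U$. For $\chi^2$, KL and CVaR we have $\eta^*\le\OPT$. For $\chi^2$ and CVaR we have $\OPT\le2R(\vw^*)$.
\end{fact}

For points $\vz_1,\dots,\vz_m$, let $\Med(\vz_1,\dots,\vz_m)$ be a point $\vz_i$ that minimizes the radius of the smallest ball centered at $\vz_i$ containing more than $m/2$ of the points.

\begin{fact}[Median Selection \cite{NY83,HS16}]\label{fact:median}
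If $\vz_1,\dots,\vz_m$ are independent and each lies in $\cB(\vw^*,\rho)$ with probability at least $3/4$, then $\Med(\vz_1,\dots,\vz_m)\in\cB(\vw^*,3\rho)$ with probability at least $1-e^{-m/8}$.
\end{fact}

\section{Algorithm and Convergence Analysis}\label{sec:alg}

Algorithm~\ref{alg:main} uses the following quantities. The numerical constants are chosen for easy checking and are far from optimized.
\begin{equation}\label{eq:constants}
\theta=\frac{\alpha\gamma}{800},\quad
\zeta=\frac{10^{-8}\mu\theta}{\beta\sqrt B},\quad
C_0=\Big(\frac{80}{\zeta}\Big)^2,\quad
C_1=\frac{333}{(\theta\zeta)^2},\quad
\bar S^2=\frac{Bd}{\kappa},\quad
a=\frac{\theta^2}{\beta^2\bar S^2}.
\end{equation}
Note that $\zeta\le10^{-8}\mu$, so $\zeta^2\le\kappa$, and that $a\le1$. The divergence affects only the length of each phase, through the function
\begin{equation}\label{eq:level}
H(s)=\begin{cases}\psi(s)&\text{if }\psi(-s)<1-\kappa,\\ 1&\text{otherwise.}\end{cases}
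\end{equation}
The algorithm is not given $\OPT$, $H^*$ or $\|\vw^*\|_2$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$N,W,\eps,\delta$, the function $H$, sample access to $p_0$}
$\bar H=N/(C_0d)$, \ $K=\lceil\log_2(2+11W/\sqrt\eps)\rceil$, \ $m=\lceil8\log(10K)\rceil$\;
\For{each of $\lceil8\log(1/\delta)\rceil$ independent trials}{
Draw $N$ samples from $p_0$, let $\hat p_0$ be uniform on them, and set $\bar\vw_0=\vzero$\;
\For{$k=0,\dots,K-1$}{
$\rho=\rho_k=2^{-k}W$, \ $\tau=\theta\rho$, \ $h=\min\{\bar H,H(\tau^2/3)\}$, \ $T=\lceil80h/(\mu a)\rceil$\;
\For{$j=1,\dots,m$}{
$\vw\leftarrow\bar\vw_k$\;
\For{$t=1,\dots,T$}{
Draw $(\vx,y)\sim\hat p_0$ and let $r=\sigma(\vw\cdot\vx)-y$\;
\lIf{$\|\vx\|_2\le\bar S$ and $|r|>2\tau$}{$\vw\leftarrow\Pi_{\cB(\bar\vw_k,\rho)}\big(\vw-\frac{\tau}{\beta\bar S^2}\sign(r)\,\vx\big)$}
}
$\vz_j\leftarrow\vw$\;
}
$\vz=\Med(\vz_1,\dots,\vz_m)$; \ set $\bar\vw_{k+1}=\vz$ if $\|\vz\|_2>\rho/4$, and $\bar\vw_{k+1}=\vzero$ otherwise\;
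}
}
\KwOut{$\hat\vw$, the projection onto $\cB(W)$ of $\Med$ applied to the trials' vectors $\bar\vw_K$}
\caption{Main algorithm}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\sigma$ be $(\alpha,\beta)$-unbounded, let $f$ and $\nu>0$ be arbitrary, and suppose Assumptions~\ref{as:margin} and~\ref{as:moment} hold. Then $H^*\le\psi(8\,\OPT/\mu)$. Moreover, the following hold for every $N\ge C_0dH^*$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} draws $N\lceil8\log(1/\delta)\rceil$ samples and runs in time $O(NdK\,\mathrm{polylog}(2K/\delta))$. With probability at least $1-\delta$,
\begin{align}
\|\hat\vw-\vw^*\|_2^2&\le C_1\OPT+\eps,\label{eq:dist}\\
\E_{p^*}\ell(\hat\vw)&\le(2+2\beta^2BC_1)\,\OPT+2\beta^2B\eps.\label{eq:loss}
\end{align}
\item[(b)] Suppose also that Assumption~\ref{as:bounded} holds and $\Gamma:=\psi(U)<\infty$. Let $\Lambda=1$ for $\chi^2$, KL and CVaR, and $\Lambda=\lceil U/\eps\rceil$ for any other $f$. Starting from $\hat\vw$, Algorithm~\ref{alg:risk} draws
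\[
N'=O\big(\Gamma^2(\Lambda+S^2)^2\log(2J/\delta)\big),\qquad\text{where }J=O\big(\Lambda\log(2+U/\eps)\log(2/\delta)\big),
\]
further samples and runs in time $O(JN'd)$. With probability at least $1-2\delta$, its output $\tilde\vw\in\cB(W)$ satisfies
\[
R(\tilde\vw)-R(\vw^*)=O(\OPT+\eps)\qquad\text{and}\qquad\|\tilde\vw-\vw^*\|_2^2=O(\OPT+\eps).
\]
For $\chi^2$ and CVaR this gives $R(\tilde\vw)=O(\min_{\vw\in\cB(W)}R(\vw)+\eps)$.
\item[(c)] Suppose $D_f=\chi^2$, $\nu\ge\max\{\OPT,\eps\}$, and $\E_{p^*}(\vu\cdot\vx)^4=O(1)$ for all unit $\vu$. Then \eqref{eq:dist} alone implies $R(\hat\vw)-R(\vw^*)=O(\OPT+\eps)$.
\end{enumerate}
No hidden constant depends on $f,\nu,d,W,S$ or $M$.
\end{theorem}

The main theorem of \cite{LKDD24} requires in particular $\nu\ge(\E_{p^*}[(\ell^*)^2]+\eps)^{1/2}\ge\max\{\OPT,\eps\}$. Under its hypotheses, therefore, $H^*=O(1)$ and part (c) applies. That theorem also controls a dual iterate, which our algorithm does not maintain. For $\chi^2$ and general $\nu$ we have $\Gamma=1+U/(2\nu)$, so part (b) runs in time polynomial in $d,S,M,W,1/\nu$ and $\log(1/\eps)$.

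\begin{theorem}[Sample Lower Bound]\label{thm:lower}
Fix an unbounded activation, $d\ge1$ and $\nu,b,W>0$. Let $H_0=\max\{1,b^2/(2\nu)\}$ for $\chi^2$, and $H_0=1+e^{b^2/\nu}$ for KL. There is a family of instances with $\OPT=b^2$ for $\chi^2$ and $\OPT=b^2/2$ for KL, satisfying Assumptions~\ref{as:margin} and~\ref{as:moment} with $(\gamma,\mu,B)=(\frac1{10},\frac16,1)$, for which the following holds. Every algorithm that draws at most $dH_0/8$ samples has, on some instance, $\|\hat\vw-\vw^*\|_2^2\ge W^2/2$ with probability at least $3/16$.
\end{theorem}

Since $W$ is arbitrary, this bound applies to Problem~\ref{prob:main} with any constant $C$.

\medskip\noindent\textbf{Organization}\quad
Lemmas~\ref{lem:level} and~\ref{lem:empirical} transfer the assumptions from $p^*$ to the sample. Lemma~\ref{lem:drift} analyzes one step and Lemma~\ref{lem:phase} one phase. We then prove part (a). Parts (b) and (c) are proved in Appendix~\ref{app:risk}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

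\subsection{From the Target Distribution to the Sample}

Call $h\in[1,\infty]$ \emph{admissible at $s$} if $h\ge H^*$ and $q^*\ge h/2$ holds $p_0$-almost surely on $\{\ell^*>3s\}$. If $h$ is admissible at $s$, so is every number in $[H^*,h]$.

\begin{lemma}[Admissible Levels]\label{lem:level}
We have $H^*\le\psi(\OPT/\kappa)$. If $s>0$ and $s\ge\OPT/\kappa$, then $H(s)$ is admissible at $s$.
\end{lemma}

\begin{proof}
Let $s\ge\OPT/\kappa$, so that $p^*(\ell^*>s)\le\kappa$. By \eqref{eq:sandwich} and $\eta^*\ge0$, on $\{\ell^*\le s\}$ we have $q^*\le\psi(s-\eta^*)\le\psi(s)$. Hence $\E_{p_0}(q^*-\psi(s))_+\le p^*(\ell^*>s)\le\kappa$, that is, $H^*\le\psi(s)$. The same bound on $q^*$ gives
\begin{equation}\label{eq:mass}
1-\kappa\le p^*(\ell^*\le s)\le\psi(s-\eta^*).
\end{equation}

Now let $s>0$, and suppose first that $\psi(-s)<1-\kappa$. Then \eqref{eq:mass} forces $\eta^*<2s$. On $\{\ell^*>3s\}$ we have $\ell^*-\eta^*>s$, so $q^*\ge\psi(s)$ by \eqref{eq:sandwich}. Thus $H(s)=\psi(s)$ is admissible.

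Suppose instead that $\psi(-s)\ge1-\kappa$, so $H(s)=1$. On $\{\ell^*>3s\}$, \eqref{eq:sandwich} and \eqref{eq:mass} give $q^*\ge\psi(s-\eta^*)\ge1/2$. It remains to show $H^*=1$. If $\eta^*<s$, then $q^*\ge\psi(-s)\ge1-\kappa$ almost surely, so $\E_{p_0}(q^*-1)_+=\E_{p_0}(1-q^*)_+\le\kappa$. If $\eta^*\ge s$, then $q^*\le1$ on $\{\ell^*<s\}$, so $\E_{p_0}(q^*-1)_+\le p^*(\ell^*\ge s)\le\kappa$.
\end{proof}

Put $s_0=\OPT/\zeta^2$, which is at least $\OPT/\kappa$. Define the weight $\omega=\min\{q^*,\bar H\}$ and the events
\[
\cA=\{\ell^*>s_0\},\qquad\cG=\{\|\vx\|_2\le\bar S,\ \ell^*\le s_0,\ \vw^*\cdot\vx\ge\gamma\|\vw^*\|_2\}.
\]
None of these depends on the phase. The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Empirical Bounds]\label{lem:empirical}
If $\bar H\ge H^*$, then with probability at least $17/20$ over the $N$ samples, every unit vector $\vu$ satisfies
\begin{align}
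&\hat p_0\big(\cG\cap\{|\vu\cdot\vx|\ge\gamma/2\}\big)\ge\mu/(2H^*),\label{eq:good}\\
&\E_{\hat p_0}[\omega\Ind_{\cA}|\vu\cdot\vx|]\le2\zeta\sqrt B,\qquad\E_{\hat p_0}[\omega\Ind_{\cA}]\le20\zeta^2.\label{eq:bad}
\end{align}
\end{lemma}

\subsection{Progress in One Phase}

In this subsection, fix a sample satisfying \eqref{eq:good} and \eqref{eq:bad}. Fix also a phase with center $\bar\vw$ and radius $\rho$ such that $\|\bar\vw-\vw^*\|_2\le\rho$ and $\tau^2/3\ge s_0$. Let $h\le\bar H$ be admissible at $\tau^2/3$; after discarding a null event, its defining inequality holds on the sample. Put $\lambda=\mu a/h\le1$. We track the potential $Z=\|\vw-\vw^*\|_2^2/\rho^2$, which stays in $[0,4]$.

\begin{lemma}[Drift]\label{lem:drift}
If one iteration of the innermost loop changes the potential from $Z$ to $Z'$, then
\[
\E[Z'\mid\vw]\le Z+10^{-6}\lambda-\frac\lambda2\,\Ind\{Z\ge10^{-4}\}\,\Ind\{\|\vw^*\|_2\ge\rho/100\}.
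\]
\end{lemma}

\begin{proof}
Write $\vw-\vw^*=\|\vw-\vw^*\|_2\,\vu$ for a unit vector $\vu$. Since $\vw^*\in\cB(\bar\vw,\rho)$, the projection does not increase the distance to $\vw^*$. Expanding the square, an update on $(\vx,y)$ gives
\begin{equation}\label{eq:step}
Z'-Z\le a\Big(1-\frac{2\beta}{\tau}\sign(r)\,(\vw-\vw^*)\cdot\vx\Big).
\end{equation}
Without an update, $Z'=Z$.

\emph{Noisy examples, $|r_*|>\tau$.} These lie in $\cA$, and they have $\omega\ge h/2$ by admissibility. By \eqref{eq:step} and $\|\vw-\vw^*\|_2\le2\rho$, they satisfy $Z'-Z\le a(1+4\beta|\vu\cdot\vx|/\theta)$. By \eqref{eq:bad}, their total contribution to the expectation is at most
\[
\frac{2a}{h}\,\E_{\hat p_0}\Big[\omega\Ind_{\cA}\Big(1+\frac{4\beta}{\theta}|\vu\cdot\vx|\Big)\Big]
\le\frac ah\Big(40\zeta^2+\frac{16\beta\sqrt B\,\zeta}{\theta}\Big)\le10^{-6}\lambda.
\]

\emph{Clean examples, $|r_*|\le\tau$.} If such an example triggers an update, then $|r|>2\tau$, so $\sign(r)(r-r_*)\ge\tau$. By \eqref{eq:slope}, $\sign(r)(\vw-\vw^*)\cdot\vx\ge\tau/\beta$, and \eqref{eq:step} gives $Z'-Z\le-a$.

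Finally, suppose both indicators equal $1$, so that $\|\vw-\vw^*\|_2$ and $\|\vw^*\|_2$ are at least $\rho/100$. Take an example in $\cG$ with $|\vu\cdot\vx|\ge\gamma/2$. It is clean, since $s_0\le\tau^2$. Considering the cases $\vw\cdot\vx\ge0$ and $\vw\cdot\vx<0$, we get
\[
|r-r_*|\ge\alpha\min\{|(\vw-\vw^*)\cdot\vx|,\ \vw^*\cdot\vx\}\ge\alpha\gamma\rho/200=4\tau.
\]
Hence $|r|\ge3\tau$ and the example triggers an update. By \eqref{eq:good} and $h\ge H^*$, such examples have mass at least $\mu/(2h)$, so they contribute at most $-\lambda/2$.
\end{proof}

The margin condition gives no progress at scales much larger than $\|\vw^*\|_2$. At those scales we only need the iterate to stay near the origin, which is why the length of a phase is also bounded from above.

\begin{lemma}[One Phase]\label{lem:phase}
Suppose that either (i) $\|\vw^*\|_2\ge\rho/100$ and $T\ge80/\lambda$, or (ii) $\|\vw^*\|_2<\rho/100$, $\bar\vw=\vzero$ and $T\le81/\lambda$. Then $\|\vz-\vw^*\|_2\le\rho/8$ with probability at least $1-1/(10K)$.
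\end{lemma}

\begin{proof}
Let $Z_t$ be the potential after $t$ iterations. In case (i), use $\Ind\{Z\ge10^{-4}\}\ge(Z-10^{-4})/4$ in Lemma~\ref{lem:drift}. With $c=1.08\cdot10^{-4}$ this gives $\E Z_{t+1}-c\le(1-\lambda/8)(\E Z_t-c)$. As $Z_0\le1$, we obtain $\E Z_T\le c+e^{-10}\le2\cdot10^{-4}$. In case (ii), $Z_0\le10^{-4}$, so $\E Z_T\le10^{-4}+81\cdot10^{-6}\le2\cdot10^{-4}$. In both cases Markov's inequality gives $\|\vz_j-\vw^*\|_2\le\rho/24$ with probability at least $3/4$. The $\vz_j$ are independent given the sample and $\bar\vw$, so Fact~\ref{fact:median} applies.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The bound on $H^*$ is part of Lemma~\ref{lem:level}. The hypothesis on $N$ says that $\bar H\ge H^*$. Consider one trial, and condition on the event of Lemma~\ref{lem:empirical}. Let $\rho_*=\sqrt{3s_0}/\theta$. Let $k_0$ be the first index $k\le K$ with $\rho_k<\rho_*$, or $k_0=K$ if there is none. We claim that, with probability at least $9/10$, every $k\le k_0$ satisfies
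\begin{equation}\label{eq:invariant}
\|\bar\vw_k-\vw^*\|_2\le\rho_k,\qquad\text{and either }\ \bar\vw_k=\vzero\ \text{ or }\ \|\vw^*\|_2\ge\rho_k/100.
\end{equation}

This holds for $k=0$. Assume it for some $k<k_0$. Then $\tau^2/3\ge s_0$, so the level $h$ used in phase $k$ is admissible by Lemma~\ref{lem:level}. Also $80/\lambda\le T\le81/\lambda$. One of the two cases of Lemma~\ref{lem:phase} therefore applies, and $\|\vz-\vw^*\|_2\le\rho_k/8$ except with probability $1/(10K)$. If $\|\vz\|_2>\rho_k/4$, then $\bar\vw_{k+1}=\vz$ and $\|\vw^*\|_2\ge\rho_k/8$. Otherwise $\bar\vw_{k+1}=\vzero$ and $\|\vw^*\|_2\le3\rho_k/8\le\rho_{k+1}$. In both cases \eqref{eq:invariant} holds for $k+1$, and a union bound proves the claim.

The later phases cannot undo this progress. Every phase satisfies $\|\bar\vw_{k+1}-\bar\vw_k\|_2\le\|\bar\vw_{k+1}-\vz\|_2+\|\vz-\bar\vw_k\|_2\le5\rho_k/4$. Summing over $k\ge k_0$,
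\[
\|\bar\vw_K-\vw^*\|_2\le3.5\,\rho_{k_0}\le3.5\max\{\rho_*,\sqrt\eps/11\}.
\]
Each trial achieves this with probability at least $1-\frac3{20}-\frac1{10}=\frac34$. By Fact~\ref{fact:median}, and since $\vw^*\in\cB(W)$, with probability at least $1-\delta$ we have $\|\hat\vw-\vw^*\|_2^2\le111\rho_*^2+\eps$. This is \eqref{eq:dist}. Inequality \eqref{eq:loss} follows from $\ell(\hat\vw)\le2\ell^*+2\beta^2((\hat\vw-\vw^*)\cdot\vx)^2$ and Assumption~\ref{as:moment}.

For the running time, $h\le\bar H$ gives $T=O(N)$. Each iteration costs $O(d)$, and $\Med$ on $m$ points costs $O(m^2d)$.
\end{proof}

This proof uses Definition~\ref{def:risk} only through Lemma~\ref{lem:level}. It therefore gives the following more general statement.

\begin{corollary}\label{cor:general}
Let $\vw^*\in\cB(W)$ and $p^*\ll p_0$ be any pair satisfying Assumptions~\ref{as:margin} and~\ref{as:moment}, and define $\OPT$, $H^*$ and $s_0$ from this pair. If the input $H(s)$ is admissible at every positive $s\ge s_0$ and $N\ge C_0dH^*$, then Theorem~\ref{thm:main}(a) holds. In particular, it holds for $p^*=p_0$ with $H\equiv1$ and $N\ge C_0d$.
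\end{corollary}

\section{Conclusion}

The size of an $f$-divergence shift affects the number of samples needed to learn a neuron, but it does not affect the approximation factor. Several questions remain. Our risk guarantee for small $\nu$ needs bounded data and $\psi(U)<\infty$, and we do not claim that its sample size is optimal. We also leave open the case of unknown activations, and group DRO with assumptions on the worst-case mixture alone.

\begin{thebibliography}{DGKKS20}\small
\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 2017.
\bibitem[AHW95]{AHW95} P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. \emph{NeurIPS}, 1995.
\bibitem[ARW26]{ARW26} E. Aigner-Horev, D. Rosenberg, and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie--Read divergences. arXiv:2608.04686, 2026.
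\bibitem[BT07]{BT07} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 2007.
\bibitem[CD18]{CD18} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 2018.
\bibitem[CDKSS06]{CDKSS06} K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. \emph{JMLR}, 2006.
\bibitem[CLKD26]{CLKD26} G. Cao, S. Li, S. Karmalkar, and J. Diakonikolas. Robust learning of a group DRO neuron. arXiv:2601.18115, 2026.
\bibitem[DGKKS20]{DGKKS20} I. Diakonikolas, S. Goel, S. Karmalkar, A. R. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. \emph{COLT}, 2020.
\bibitem[DKMR22]{DKMR22} I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. \emph{AISTATS}, 2022.
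\bibitem[DKR23]{DKR23} I. Diakonikolas, D. M. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem[DKTZ22]{DKTZ22} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
\bibitem[DN21]{DN21} J. C. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics}, 2021.
\bibitem[GRZ20]{GRZ20} M. G\"urb\"uzbalaban, A. Ruszczy\'nski, and L. Zhu. A stochastic subgradient method for distributionally robust non-convex learning. arXiv:2006.04873, 2020.
\bibitem[HS16]{HS16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[KKSK11]{KKSK11} S. M. Kakade, V. Kanade, O. Shamir, and A. Kalai. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
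\bibitem[LCDS20]{LCDS20} D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem[LKDD24]{LKDD24} S. Li, S. Karmalkar, I. Diakonikolas, and J. Diakonikolas. Learning a single neuron robustly to distributional shifts and adversarial label noise. \emph{NeurIPS}, 2024. arXiv:2411.06697.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Men15]{Men15} S. Mendelson. Learning without concentration. \emph{Journal of the ACM}, 2015.
\bibitem[Nov62]{Nov62} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[NY83]{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Sha17]{Sha17} A. Shapiro. Distributionally robust stochastic programming. \emph{SIAM Journal on Optimization}, 2017.
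\bibitem[She21]{She21} J. Shen. On the power of localized perceptron for label-optimal learning of halfspaces with adversarial noise. \emph{ICML}, 2021.
\bibitem[Vap95]{Vap95} V. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem[WZDD23]{WZDD23} P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Robustly learning a single neuron via sharpness. \emph{ICML}, 2023. arXiv:2306.07892.
\bibitem[WZDD25]{WZDD25} P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.
\bibitem[YZ17]{YZ17} S. Yan and C. Zhang. Revisiting perceptron: efficient and label-optimal learning of halfspaces. \emph{NeurIPS}, 2017.
\bibitem[ZWDD24]{ZWDD24} N. Zarifis, P. Wang, I. Diakonikolas, and J. Diakonikolas. Robustly learning single-index models via alignment sharpness. \emph{ICML}, 2024.
\bibitem[ZWDD25]{ZWDD25} N. Zarifis, P. Wang, I. Diakonikolas, and J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}, 2025.
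\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\paragraph{Organization}
Appendix~\ref{app:related} reviews earlier work. Appendix~\ref{app:prelim} proves the two auxiliary facts, and Appendix~\ref{app:conc} proves Lemma~\ref{lem:empirical}. The risk bounds are in Appendix~\ref{app:risk}, the lower bound is in Appendix~\ref{app:lower}, and two other ambiguity models are treated in Appendix~\ref{app:other}.

\section{Related Work}\label{app:related}

\paragraph{Learning Noisy Neurons}
Constant-factor learners were obtained for ReLUs under log-concave covariates in \cite{DGKKS20}, for unbounded activations in \cite{DKTZ22}, and under a margin condition in \cite{WZDD23}. Later papers handle unknown activations \cite{ZWDD24} and, for Gaussian covariates, general monotone activations \cite{ZWDD25,WZDD25}. In all of them the test distribution is the training distribution.

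\paragraph{Distributionally Robust Optimization}
For $f$-divergence DRO, statistical rates appear in \cite{DN21,ARW26}, algorithms for convex losses in \cite{LCDS20}, and stationarity guarantees for nonconvex robust objectives in, e.g., \cite{GRZ20}. The closest works are \cite{LKDD24} and \cite{CLKD26}. The latter imposes margin and tail conditions on every group and uses $\tilde O(d/\eps^2)$ samples per group. It bounds $\|\hat\vw-\vw^*\|_2^2$ by a multiple of the largest group loss of $\vw^*$, plus $\eps$. Under those conditions, Corollary~\ref{cor:general} applied to any one group gives the same type of bound from $O(d\log(2/\delta))$ samples.

\paragraph{Origins of the Techniques}
The potential argument in \eqref{eq:step} is the classical one for the perceptron \cite{Nov62}. Ignoring small residuals is the idea behind the $\eps$-insensitive loss \cite{Vap95,CDKSS06}. Shrinking search regions are standard in learning noisy halfspaces \cite{ABL17}, including with perceptron updates \cite{YZ17,She21}. The proof of \eqref{eq:good} is a weighted form of the small-ball method \cite{Men15}. Typical values of a density ratio, like $H^*$, are known to govern the cost of importance sampling \cite{CD18}. The vector field in Appendix~\ref{app:risk} reweights the surrogate gradient of \cite{AHW95,KKSK11}. Using that gradient to linearize the square loss is due to \cite{LKDD24}, and letting its variance shrink with the distance to $\vw^*$ is due to \cite{WZDD23}. What we add is the use of monotone reweighting to charge every harmful example to $p^*$, in Lemmas~\ref{lem:level}, \ref{lem:drift} and~\ref{lem:linear}.

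\section{Supplementary Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Fact~\ref{fact:dual}]
For a density ratio $q$, integrating $q(\ell(\vw)-\eta)-\nu f(q)\le\phi(\ell(\vw)-\eta)$ against $p_0$ shows $R(\vw)\le F(\vw,\eta)$.

Let $V(t)$ be the supremum of $\E_{p_0}[q\ell^*-\nu f(q)]$ over $q\ge0$ with $\E_{p_0}q=t$ and $\E_{p_0}f(q)<\infty$. The function $V$ is concave, $V(1)=R(\vw^*)$ is finite, and constant functions $q$ show that $V>-\infty$ near $1$. So $V$ has a supergradient $\eta^*$ at $1$. This means that $q^*$ maximizes $\E_{p_0}[q(\ell^*-\eta^*)-\nu f(q)]$ over all integrable $q\ge0$ with $\E_{p_0}f(q)<\infty$.

It follows that $q^*$ maximizes the integrand almost surely. Otherwise, by concavity in $q$, some rational constant with finite $f$-value would be strictly better on a set of positive measure, and substituting it there would increase the integral. Hence
\begin{equation}\label{eq:fenchel}
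\phi(\ell^*-\eta^*)=q^*(\ell^*-\eta^*)-\nu f(q^*)\quad\text{almost surely.}
\end{equation}
Integrating gives $F(\vw^*,\eta^*)=R(\vw^*)$. Equation \eqref{eq:fenchel} also shows that $q^*$ is a subgradient of $\phi$ at $\ell^*-\eta^*$, which gives \eqref{eq:sandwich}.

If $\eta^*<0$, then $q^*\ge1$ by \eqref{eq:sandwich}, so $q^*=1$ almost surely. The identity $\phi(t)=t$ then holds at $t=\ell^*-\eta^*$ and at $t=0$. Since $\phi$ is convex and $\phi(t)\ge t$, it holds in between, so \eqref{eq:fenchel} remains true with $\eta^*$ replaced by $0$. In the same way, if $\eta^*>U\ge\ell^*$, then $q^*\le1$, so $q^*=1$ and $\eta^*$ can be replaced by $U$.

For $\chi^2$, we have $q^*=1+(\ell^*-\eta^*)/(2\nu)$ wherever $q^*>0$. So $\chi^2(p^*,p_0)=\E_{p^*}q^*-1=(\OPT-\eta^*)/(2\nu)$. This gives $\eta^*\le\OPT$ and $R(\vw^*)=(\OPT+\eta^*)/2\ge\OPT/2$. For KL, $0\le\nu\,\E_{p^*}\log q^*=\OPT-\eta^*$. For CVaR, $\ell^*\ge\eta^*$ wherever $q^*>0$, so $\eta^*\le\OPT=R(\vw^*)$.
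\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:median}]
By Hoeffding's inequality, with probability at least $1-e^{-m/8}$ more than half of the points lie in $\cB(\vw^*,\rho)$. Each of them has a majority of the points within distance $2\rho$, hence so does the selected point. Any two majorities intersect, so the selected point is within $3\rho$ of $\vw^*$.
\end{proof}

\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:empirical}]
We use the contraction principle \cite[Theorem 4.12]{LT91}. It states that, for independent uniform signs $\varepsilon_i$, a bounded set $\mathcal T\subset\R^N$, and $L_g$-Lipschitz functions $g_i$ with $g_i(0)=0$,
\[
\E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_ig_i(t_i)\Big|\le2L_g\,\E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|.
\]
Let $c=c(\vx,y)$ satisfy $0\le c\le\omega$, and let $g$ be $L_g$-Lipschitz with $g(0)=0$. Then $\E_{p_0}[c^2\|\vx\|_2^2]\le\bar H\,\E_{p^*}\|\vx\|_2^2\le\bar HBd$. Symmetrize, and apply contraction with $t_i=c_i\vu\cdot\vx_i$ and $g_i(t)=c_ig(t/c_i)$, where $g_i=0$ if $c_i=0$. This gives
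\[
\E\sup_{\|\vu\|_2=1}\big|(\E_{\hat p_0}-\E_{p_0})[c\,g(\vu\cdot\vx)]\big|
\le4L_g\,\E\Big\|\frac1N\sum_i\varepsilon_ic_i\vx_i\Big\|_2
\le4L_g\sqrt{\frac{\bar HBd}{N}}=\frac{L_g\zeta\sqrt B}{20}.
\]
So the supremum is at most $L_g\zeta\sqrt B$ with probability at least $19/20$. We also note that $p^*(\cA)\le\zeta^2\le\kappa$ and $p^*(\|\vx\|_2>\bar S)\le\kappa$ by Markov's inequality.

For \eqref{eq:good}, take $c=\min\{q^*,H^*\}\Ind_{\cG}$ and $g(t)=\min\{1,(2|t|/\gamma-1)_+\}$, so that $L_g=2/\gamma$. By \eqref{eq:Hstar} and Assumption~\ref{as:margin},
\[
\E_{p_0}[c\,g(\vu\cdot\vx)]\ge p^*\big(\cG\cap\{|\vu\cdot\vx|\ge\gamma\}\big)-\kappa\ge\mu-3\kappa=5\mu/8.
\]
Since $2\zeta\sqrt B/\gamma\le\mu/8$, the empirical mean is at least $\mu/2$. Now \eqref{eq:good} follows from $c\,g(\vu\cdot\vx)\le H^*\Ind_{\cG}\Ind\{|\vu\cdot\vx|\ge\gamma/2\}$.

For the first bound in \eqref{eq:bad}, take $c=\omega\Ind_{\cA}$ and $g(t)=|t|$. The population mean is at most $\E_{p^*}[\Ind_{\cA}|\vu\cdot\vx|]\le\zeta\sqrt B$ by Cauchy--Schwarz. The second bound is Markov's inequality, since $\E_{p_0}[\omega\Ind_{\cA}]\le\zeta^2$. Each of the three bounds fails with probability at most $1/20$.
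\end{proof}

\section{From Parameter Estimation to Risk Approximation}\label{app:risk}

\subsection{Arbitrary Penalties}

Here we work under the hypotheses of Theorem~\ref{thm:main}(b). By Fact~\ref{fact:dual}, $\eta^*\le\Lambda(\OPT+\eps)$. Put $L=1+\beta S$, and define the vector field
\[
\vv_\eta(\vw;\vx,y)=2\beta\,\psi(\ell(\vw)-\eta)\,(\sigma(\vw\cdot\vx)-y)\,\vx.
\]
The next lemma takes the place of the key structural lemma of \cite{LKDD24}. It has no divergence term and does not need $\sigma$ to be convex.

\begin{lemma}[Linearization]\label{lem:linear}
For every $\eta>\eta^*$ and $\vw\in\cB(W)$,
\[
F(\vw,\eta)-R(\vw^*)\le\eta-\eta^*+\E_{p_0}[\vv_\eta(\vw;\vx,y)]\cdot(\vw-\vw^*)+2\beta\sqrt{B\,\OPT}\,\|\vw-\vw^*\|_2.
\]
\end{lemma}

\begin{proof}
Fix an example, and let $z=(\vw-\vw^*)\cdot\vx$ and $q=\psi(r^2-\eta)\in[0,\Gamma]$. By convexity of $\phi$ and of the square,
\[
\phi(r^2-\eta)-\phi(r_*^2-\eta)\le q(r^2-r_*^2)\le2qr(r-r_*).
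\]
We claim that $qr(r-r_*)\le\beta qrz+\beta q^*|r_*||z|$. If $rz\ge0$, this is immediate from \eqref{eq:slope}. If $rz<0$, then \eqref{eq:slope} gives $r(r-r_*)\le0$, and so $|r|\le|r_*|$. Hence $r^2-\eta<\ell^*-\eta^*$, and $q\le q^*$ by \eqref{eq:sandwich}. The left side of the claim is then nonpositive and the right side is nonnegative.

Now take expectations under $p_0$. By Cauchy--Schwarz, $\E_{p^*}|r_*||z|\le\sqrt{B\,\OPT}\,\|\vw-\vw^*\|_2$. Finally, $F(\vw^*,\eta)\le R(\vw^*)+\eta-\eta^*$ because $\phi$ is non-decreasing.
\end{proof}

Since $\OPT$ and $\eta^*$ are unknown, Algorithm~\ref{alg:risk} tries a grid of radii and dual values. It then selects among the results, with a penalty on the radius.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\hat\vw$ from Algorithm~\ref{alg:main}, sample access to $p_0$}
$T'=\lceil16\Gamma^2L^4\rceil$\;
\For{each of $\lceil\log_2(2/\delta)\rceil$ independent trials}{
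Draw $(\vx_t,y_t)_{t=1}^{T'}$ from $p_0$, and an index $i$ uniformly from $\{1,\dots,T'\}$\;
\For{$\rho^2\in\{4^j\eps:j\ge0\}$ with $\rho^2\le4((C_1+1)U+\eps)$, and $\eta\in\{\rho^2,2\rho^2,\dots,(\Lambda+1)\rho^2\}$}{
$\vw_1=\hat\vw$, \ $\vw_{t+1}=\Pi_{\cB(W)\cap\cB(\hat\vw,\rho)}\big(\vw_t-\vv_\eta(\vw_t;\vx_t,y_t)/T'\big)$ for $t\le T'$\;
Record the candidate $(\vw_i,\eta,\rho)$\;
}
}
Let $J$ be the number of candidates. Draw $\lceil8\log(2J/\delta)\rceil$ blocks of $\lceil16\Gamma^2(\Lambda+L^2)^2\rceil$ samples\;
For each candidate $(\vw,\eta,\rho)$, let $\hat Y$ be a median of the block averages of $Y=\eta+\phi(\ell(\vw)-\eta)-\phi(\ell(\hat\vw))$\;
\KwOut{the vector $\tilde\vw$ of a candidate minimizing $\hat Y+2\rho^2$}
\caption{Risk refinement}\label{alg:risk}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition on \eqref{eq:dist}. Let $\bar\rho$ be the smallest radius in the grid with $\bar\rho^2\ge(C_1+1)\OPT+\eps$. It exists because $\OPT\le U$. Then $\bar\rho^2=O(\OPT+\eps)$, $\|\hat\vw-\vw^*\|_2\le\bar\rho$, and $0\le\eta^*\le\Lambda\bar\rho^2$. So the grid for $\bar\rho$ contains a value $\bar\eta\in(\eta^*,\eta^*+\bar\rho^2]$. Taking $p=p_0$ in the definition of $R$ gives $\E_{p_0}\ell^*\le R(\vw^*)\le\OPT$. Hence, for every $\vw$,
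\begin{equation}\label{eq:l2}
(\E_{p_0}\ell(\vw))^{1/2}\le\bar\rho+\beta S\|\vw-\vw^*\|_2.
\end{equation}
For a candidate $(\vw,\eta,\rho)$, let $X=F(\vw,\eta)-R(\vw^*)$. Then $X\ge R(\vw)-R(\vw^*)\ge0$.

\emph{A good candidate exists.} Consider a run with parameters $(\bar\rho,\bar\eta)$. Its feasible set contains $\vw^*$, and $\|\vw_t-\vw^*\|_2\le2\bar\rho$. By \eqref{eq:l2},
\[
\E\|\vv_{\bar\eta}(\vw_t;\vx_t,y_t)\|_2^2\le(2\beta\Gamma S)^2(2L\bar\rho)^2\le T'\bar\rho^2.
\]
Expanding $\|\vw_{t+1}-\vw^*\|_2^2$ and summing over $t$ therefore gives
\[
\frac1{T'}\sum_{t=1}^{T'}\E\big[\vv_{\bar\eta}(\vw_t;\vx_t,y_t)\cdot(\vw_t-\vw^*)\big]\le\frac12\|\hat\vw-\vw^*\|_2^2+\frac{\bar\rho^2}{2}\le\bar\rho^2.
\]
Since $(\vx_t,y_t)$ is independent of $\vw_t$, Lemma~\ref{lem:linear} shows that the recorded candidate has $\E X\le(2+4\beta\sqrt B)\bar\rho^2$. By Markov's inequality and independence of the trials, with probability at least $1-\delta/2$ some candidate of radius $\bar\rho$ has value $X_0\le(4+8\beta\sqrt B)\bar\rho^2$. Let $\hat Y_0$ be its estimate.

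\emph{The selected candidate is good.} For every candidate, $\E_{p_0}Y=X+c$, where $c=R(\vw^*)-F(\hat\vw,0)$ does not depend on the candidate. The function $\phi$ is $\Gamma$-Lipschitz on $(-\infty,U]$, and $|\ell(\vw)-\ell(\hat\vw)|\le L\rho\,(2\sqrt{\ell(\hat\vw)}+L\rho)$. By \eqref{eq:l2}, the standard deviation of $Y$ is at most
\[
\Gamma\big(2\Lambda\rho^2+2L^2\rho\bar\rho+L^2\rho^2\big)\le2\Gamma(\Lambda+L^2)(\rho^2+\bar\rho^2).
\]
By Chebyshev's inequality, each block average is within $\rho^2+\bar\rho^2$ of $X+c$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all candidates satisfy $|\hat Y-X-c|\le\rho^2+\bar\rho^2$. The selected candidate then has
\[
X+\rho^2\le\hat Y-c+2\rho^2+\bar\rho^2\le\hat Y_0-c+3\bar\rho^2\le X_0+5\bar\rho^2\le(9+8\beta\sqrt B)\bar\rho^2.
\]
Both claims follow, since $R(\tilde\vw)-R(\vw^*)\le X$, $X\ge0$, and $\|\tilde\vw-\vw^*\|_2\le\rho+\bar\rho$. The multiplicative bound uses $\OPT\le2R(\vw^*)$ from Fact~\ref{fact:dual}. The sample size and running time can be read off the algorithm, as projecting onto the intersection of two balls takes $O(d)$ time.
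\end{proof}

\subsection{Large Chi-Squared Penalties}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Here $\eta^*\le\OPT\le\nu$, so $q^*=\psi(\ell^*-\eta^*)\ge\frac12+\frac{\ell^*}{2\nu}$. Let $\Delta=\sigma(\hat\vw\cdot\vx)-\sigma(\vw^*\cdot\vx)$. Then $\ell(\hat\vw)-\ell^*=\Delta^2+2\Delta r_*$. This is at most $2\Delta^2+\ell^*$, and its square is at most $2\Delta^4+8\Delta^2\ell^*$. Since $\psi$ is $\frac1{2\nu}$-Lipschitz,
\begin{align*}
R(\hat\vw)-R(\vw^*)\le F(\hat\vw,\eta^*)-F(\vw^*,\eta^*)
&\le\E_{p^*}[\ell(\hat\vw)-\ell^*]+\frac1{4\nu}\E_{p_0}(\ell(\hat\vw)-\ell^*)^2\\
&\le\OPT+6\,\E_{p^*}\Delta^2+\frac1\nu\,\E_{p^*}\Delta^4.
\end{align*}
By \eqref{eq:dist} and the moment bounds, $\E_{p^*}\Delta^2=O(\OPT+\eps)$ and $\E_{p^*}\Delta^4=O((\OPT+\eps)^2)$. The claim follows from $\nu\ge(\OPT+\eps)/2$.
\end{proof}

\section{Sample Complexity Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
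For $\vw^\circ$ of norm $W$, define $p_0$ as follows. With probability $1-1/H_0$, output $(\vzero,0)$. Otherwise output an \emph{informative} example, with $\vx\sim\mathcal N(\vzero,\bm I)$ and $y=\sigma(\vw^\circ\cdot\vx)\pm b$ for an independent uniform sign. The loss of $\vw^\circ$ is $b^2$ on informative examples and $0$ on the others.

If $q=\psi(\ell(\vw^\circ)-\eta)$ has mean $1$ for some $\eta$, then it attains the upper bound $F(\vw^\circ,\eta)$, so it is the worst-case density ratio for $\vw^\circ$. For $\chi^2$, take $\eta=\min\{2\nu,b^2\}$. The resulting distribution $p^\circ$ is the informative component. For KL, $q\propto e^{\ell(\vw^\circ)/\nu}$, and $p^\circ$ gives each component weight $1/2$. In both cases the label noise has conditional mean zero under $p^\circ$, so
\[
R(\vw)\ge\E_{p^\circ}\ell(\vw)-\nu D_f(p^\circ,p_0)=R(\vw^\circ)+\E_{p^\circ}(\sigma(\vw\cdot\vx)-\sigma(\vw^\circ\cdot\vx))^2.
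\]
The last term is positive for $\vw\ne\vw^\circ$. Thus $\vw^*=\vw^\circ$, $p^*=p^\circ$, and $\OPT$ is as stated. Assumption~\ref{as:moment} holds with $B=1$. For a standard normal $G$, the probability in Assumption~\ref{as:margin} with $\gamma=1/10$ is at least $\frac12(\Pr[G\ge\gamma]-\Pr[|G|<\gamma])\ge1/6$.

Now draw $\vw^\circ$ uniformly from the sphere of radius $W$, and give the algorithm $\lfloor dH_0/8\rfloor$ samples. The span $\mathcal V$ of their covariates is independent of $\vw^\circ$. Its expected dimension is at most $d/8$, so $\dim\mathcal V\le d/2$ with probability at least $3/4$. Given such a $\mathcal V$, rotational symmetry shows that the component of $\vw^\circ$ in $\mathcal V^\perp$ has squared norm at least $W^2/2$ with probability at least $1/2$. Negating this component preserves the law of $\vw^\circ$ and leaves the samples unchanged, but moves $\vw^\circ$ by at least $\sqrt2\,W$. Any output is at distance at least $W/\sqrt2$ from one of the two vectors. The algorithm therefore fails with probability at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$ on average over $\vw^\circ$, and hence for some $\vw^\circ$.
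\end{proof}

\section{Other Ambiguity Models}\label{app:other}

When $\|\vw^*\|_2$ is known up to a constant factor, the learner need not know the ambiguity model at all. Call $p^*\ll p_0$ a \emph{monotone reweighting} for $\vw^*$ if, for every $s$, the essential supremum of $q^*$ on $\{\ell^*\le s\}$ is at most its essential infimum on $\{\ell^*>s\}$. By \eqref{eq:sandwich}, the target distribution has this property for every $f$ and $\nu$.

\begin{corollary}[Unknown Divergence]
Let $W/100\le\|\vw^*\|_2\le W$, and let $p^*$ be any monotone reweighting for $\vw^*$ that satisfies Assumptions~\ref{as:margin} and~\ref{as:moment}. If $N\ge C_0dH^*$, then Theorem~\ref{thm:main}(a) holds for Algorithm~\ref{alg:main} run with $H\equiv\infty$.
\end{corollary}

\begin{proof}
Let $s\ge s_0$ be positive, and let $q_s$ be the essential supremum of $q^*$ on $\{\ell^*\le s\}$. As $p^*(\ell^*>s)\le\kappa$, we have $q_s\ge1-\kappa$ and $H^*\le\max\{q_s,1\}\le2q_s$. By monotonicity, $q^*\ge q_s\ge H^*/2$ on $\{\ell^*>3s\}$, so $H^*$ is admissible at $s$. Every phase has $T\ge80H^*/(\mu a)$ and $\|\vw^*\|_2\ge\rho/100$. So case (i) of Lemma~\ref{lem:phase} applies with $h=H^*$, and the proof of Theorem~\ref{thm:main}(a) is otherwise unchanged.
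\end{proof}

Wasserstein ambiguity sets were also raised as a question in \cite{LKDD24}. For 2-Wasserstein balls that move the covariates, the problem reduces to the case without a shift. Let $\mathcal W_\varrho$ be the set of laws of $(\vx+\bm\Delta,y)$, where $(\vx,y)\sim p_0$ and $\bm\Delta$ is any jointly distributed vector with $\E\|\bm\Delta\|_2^2\le\varrho^2$. Let $R_\varrho(\vw)=\sup_{p\in\mathcal W_\varrho}\E_p\ell(\vw)$.

\begin{corollary}[Wasserstein Balls]
Let $\varrho\ge0$ be given and let $\vw^*$ minimize $R_\varrho$ over $\cB(W)$. Suppose that some $p^*\in\mathcal W_\varrho$, for example a worst-case distribution, satisfies Assumptions~\ref{as:margin} and~\ref{as:moment}. From $O(d\log(2/\delta))$ samples and in near-linear time, one can find $\hat\vw\in\cB(W)$ such that, with probability at least $1-\delta$, both $\|\hat\vw-\vw^*\|_2^2$ and $R_\varrho(\hat\vw)$ are $O(R_\varrho(\vw^*)+\eps)$.
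\end{corollary}

\begin{proof}
Suppose first that $\varrho^2\le\gamma^2\mu/8$. The perturbation defining $p^*$ has $\Pr[\|\bm\Delta\|_2>\gamma/2]\le\mu/2$. So $p_0$ itself satisfies both assumptions, with parameters $(\gamma/2,\mu/2,4B)$. Since $\E_{p_0}\ell^*\le R_\varrho(\vw^*)$, Corollary~\ref{cor:general} gives the distance bound. Every member of $\mathcal W_\varrho$ has second moment matrix at most $9B\bm I$, so $R_\varrho(\hat\vw)\le2R_\varrho(\vw^*)+18\beta^2B\|\hat\vw-\vw^*\|_2^2$.

Otherwise, output $\hat\vw=\vzero$; we may assume $\vw^*\ne\vzero$. Let $\bm\Delta$ equal $t\vw^*/\|\vw^*\|_2$ with probability $\varrho^2/t^2$ and $\vzero$ otherwise, independently of $(\vx,y)$. As $t\to\infty$, Fatou's lemma gives $R_\varrho(\vw^*)\ge\alpha^2\varrho^2\|\vw^*\|_2^2$. Hence $\|\vw^*\|_2^2=O(R_\varrho(\vw^*))$. All members of $\mathcal W_\varrho$ have the same label distribution, so $R_\varrho(\vzero)=\E_{p^*}y^2\le2R_\varrho(\vw^*)+2\beta^2B\|\vw^*\|_2^2$.
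\end{proof}

\end{document}
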